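# Beyond Data Banzhaf: Nearly Instance-Optimal Safety Margins for Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from model performance scores, and these scores are noisy. Wang and Jia measured the robustness of a value by its *safety margin* and proved that the Banzhaf value is the best semivalue in the worst case over utility functions. We strengthen this theorem in two ways. First, the Banzhaf value is worst-case optimal among all values, including nonlinear and randomized ones, in every $\ell_p$-norm. Second, we pass from the worst utility function to every utility function that distinguishes a pair of points, where the Banzhaf margin can be exponentially smaller than the best possible margin. We construct a randomized value that always keeps a $1-\varepsilon$ fraction of the Banzhaf margin and, with constant failure probability, comes within a factor $O(\varepsilon^{-1}\sqrt{\log n\log\log n})$ of the best possible $\ell_2$ margin on $n$ data points. For values that never err on noiseless input, this dependence on $n$ is optimal up to powers of $\log\log n$. For deterministic values, the optimal factor is exactly $\sqrt{n-1}$.

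## 1 Introduction

Data valuation assigns a score to each training point, so that harmful data can be removed and useful data rewarded (Ghorbani and Zou, 2019; Jia et al., 2019). The standard scores are *semivalues*, which average a point's effect on model performance over many training subsets (Kwon and Zou, 2022). Performance varies between training runs, so one would like the resulting ranking to withstand noise.

Wang and Jia (2023) formalized this goal through the safety margin and showed that the Banzhaf value maximizes it among semivalues. Li and Yu (2023) later showed that weighted Banzhaf values are the most robust semivalues for a structured noise model. Both results optimize a worst-case criterion over linear rules. We remove both restrictions. Our contributions are as follows.

**Optimality among all values.** No value of any kind has a larger worst-case margin than the Banzhaf value, in any $\ell_p$-norm (Theorem 4.3). Moreover, every scale-invariant margin guarantee that a deterministic value meets is also met by a semivalue (Theorem 4.4).

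**A value that is nearly optimal on every utility function.** Our main result (Theorem 4.5) is a randomized value that is never worse than the Banzhaf value by more than a factor $1-\varepsilon$. At the same time, it nearly matches the best semivalue chosen with knowledge of the true utility and of the pair being compared. The gain over the Banzhaf value can be exponential in $n$.

**An explicit algorithm and lower bounds.** The *competitive ratio* of a value is the fraction of the best possible margin that it always secures. A simple splitting algorithm achieves ratio $\Omega(1/\sqrt{\log n})$ (Theorem 4.6), which is nearly optimal (Theorem 4.7). The table gives our results for $\ell_2$ noise and a small constant failure probability. Its terms are defined in Section 4, which also treats every $\ell_p$-norm.

| Class of values | Best competitive ratio |
|---|---|
| Banzhaf and weighted Banzhaf values | $2^{-(n-2)/2}$ |
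| All deterministic values | exactly $(n-1)^{-1/2}$ |
| Sound randomized marginalist values | $n^{-1/2}$, up to a factor $O(\log n)$ |
| All sound randomized values | $(\log n)^{-1/2}$, up to a factor $O((\log\log n)^{3/2})$ |

## 2 Background: From Semivalues to Safety Margins

**Set-up.** The training set is $N=\{1,\dots,n\}$ with $n\ge3$. A *utility function* is a vector $U\in\mathbb R^{2^N}$. A *deterministic value* is any map $\phi:\mathbb R^{2^N}\to\mathbb R^n$. Put $d=n-1$ and $c_k=\binom{n-2}{k-1}$ for $1\le k\le d$. Inequalities between vectors are coordinatewise, and $z_+,z_-\ge0$ are the positive and negative parts of $z$. We use three standard axioms.

- *Dummy player:* if $U(S\cup i)=U(S)+c$ for all $S\not\ni i$, then $\phi_i(U)=c$.
- *Symmetry:* if $U(S\cup i)=U(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\phi_i(U)=\phi_j(U)$.
- *Efficiency:* $\sum_i\phi_i(U)=U(N)-U(\emptyset)$.

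**Semivalues** (Dubey et al., 1981). As in Wang and Jia (2023), a semivalue is given by real weights with $\sum_k\binom{n-1}{k-1}w(k)=n$, through
$$\phi_i(U)=\frac1n\sum_{S\not\ni i}w(|S|+1)\,[U(S\cup i)-U(S)].$$
The Banzhaf value has constant $w$. The Shapley value has $w(k)=\binom{n-1}{k-1}^{-1}$. Weighted Banzhaf values have $w(k)=nt^{k-1}(1-t)^{n-k}$ with $t\in[0,1]$. Define
$$\Delta^{(k)}_{ij}(U)=\frac1{c_k}\sum_{S\subseteq N\setminus\{i,j\},\ |S|=k-1}[U(S\cup i)-U(S\cup j)].$$
Then
$$\phi_i(U)-\phi_j(U)=\sum_{k=1}^d\pi_k\Delta^{(k)}_{ij}(U),\qquad \pi_k=\frac{c_k\,(w(k)+w(k+1))}{n}.\tag{1}$$

**Safety margin.** The utility $U$ *$\tau$-distinguishes* $(i,j)$ if $\Delta_{ij}^{(k)}(U)\ge\tau$ for all $k$. It *distinguishes* $(i,j)$ if this holds for some $\tau>0$. The safety margin $\mathrm{Safe}(\tau;\phi)$ is the least norm of a perturbation that destroys the order of some $\tau$-distinguished pair, for some $U$.

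**Theorem 2.1** (Wang and Jia, 2023). *In the $\ell_2$-norm, the Banzhaf value has safety margin $\tau2^{(n-3)/2}$, and no semivalue has a larger one.*

Their paper prints $\tau2^{n/2-1}$, because its computation of the squared norm of the functional (1) counts only one of the two sets $S\cup i$ and $S\cup j$. This factor $\sqrt2$ is common to all semivalues and does not affect their comparison.

## 3 The Banzhaf Margin Can Be Exponentially Suboptimal

Suppose that point $j$ is useless and that any one of the other points suffices for the task. Add a small bonus for $i$, so that $(i,j)$ is distinguished:
$$U(S)=\mathbf 1[S\setminus\{j\}\ne\emptyset]+2^{-n}\,\mathbf 1[i\in S].$$
This utility is monotone and submodular. The Banzhaf values of $i$ and $j$ differ by $5\cdot2^{-n}$, and a perturbation of $\ell_2$-norm $5\cdot2^{-(n+3)/2}$ erases the difference. In contrast, the semivalue that compares $U(\{i\})$ with $U(\{j\})$ withstands every perturbation of norm below $1/\sqrt2$.

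On additive utilities the roles are reversed, again by an exponential factor. The right semivalue thus depends on the noiseless utility, which is unknown. *Can one value be nearly as robust as the best semivalue on every utility function?*

## 4 Nearly Instance-Optimal Data Values

### 4.1 Pointwise Margins as a Robustness Notion

A *value* is a random choice of a deterministic value, and the possible choices are its *realizations*. A value is *sound* if every realization has $\phi_i(U)>\phi_j(U)$ whenever $U$ distinguishes $(i,j)$. Soundness only requires correct answers in the absence of noise. It holds for all semivalues with nonnegative weights.

A norm on utilities is *anonymous* if it is invariant under relabeling the data points. Examples are the $\ell_p$-norms and the Mahalanobis norms of Kronecker powers of a $2\times2$ covariance matrix, the noise model of Li and Yu (2023). We put
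$$\gamma=1-1/p\ \text{ for the }\ell_p\text{-norm},\qquad \gamma=1\ \text{ for any other anonymous norm.}$$
Throughout, $\delta\in(0,1/2)$.

**Definition 4.1** (Pointwise safety margin). If $U$ distinguishes $(i,j)$, let
$$\mathrm{Safe}^\delta_{ij}(U;\phi)=\inf\big\{\|\widehat U-U\|:\ \Pr[\phi_i(\widehat U)\le\phi_j(\widehat U)]>\delta\big\}.$$
Let $\mathrm{Safe}^\delta(\tau;\phi)$ be its infimum over all pairs and all $U$ that $\tau$-distinguish them.

For deterministic values $\delta$ is irrelevant and we omit it. For semivalues, $\mathrm{Safe}(\tau;\phi)$ is the quantity in Theorem 2.1.

**Definition 4.2** (Competitive ratio). Let $\mathrm{Opt}_{ij}(U)$ be the maximum of $\mathrm{Safe}_{ij}(U;\psi)$ over sound semivalues $\psi$. The competitive ratio of $\phi$ is
$$\rho_\delta(\phi)=\inf\frac{\mathrm{Safe}^\delta_{ij}(U;\phi)}{\mathrm{Opt}_{ij}(U)},$$
where the infimum is over all pairs and all $U$ that distinguish them.

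By Lemma B.1, no sound value of any kind exceeds $\mathrm{Opt}_{ij}(U)$.

**Profiles.** Let $\lambda_k=\frac12(2c_k)^{1/p}$ for the $\ell_p$-norm, and $\lambda_k=1$ for other norms. The *profile* $x_i(U)\in\mathbb R^d$ of a data point is given by
$$x_i(U)_k=\frac{\lambda_k}{c_k}\sum_{S\ni i,\ |S|=k}U(S).$$
We write $v_{ij}(U)=x_i(U)-x_j(U)$. Its $k$th coordinate is $\lambda_k\Delta_{ij}^{(k)}(U)$, so $U$ distinguishes $(i,j)$ exactly when $v_{ij}(U)>0$.

### 4.2 Deterministic Values Cannot Beat Semivalues

We first extend Theorem 2.1 from semivalues to all values.

**Theorem 4.3.** *In the $\ell_p$-norm, $1\le p\le\infty$, every value satisfies $\mathrm{Safe}^\delta(\tau;\phi)\le\tau2^{(n-1)/p-1}$, and the Banzhaf value attains this bound. For $p=2$, a deterministic value attains it for all $\tau$ if and only if it ranks $i$ strictly above $j$ whenever the Banzhaf value does.*

The worst-case margin therefore cannot be raised. The next theorem determines what deterministic values can achieve pointwise.

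**Theorem 4.4.**

*(a) Fix an anonymous norm and a function $g:(0,\infty)^d\to(0,\infty)$ with $g(tv)=tg(v)$ for $t>0$. Suppose some deterministic value has $\mathrm{Safe}_{ij}(U;\phi)\ge g(v_{ij}(U))$ whenever $U$ distinguishes $(i,j)$. Then so does some semivalue.*

*(b) In the $\ell_p$-norm, the largest competitive ratio of a deterministic value is exactly $(n-1)^{-\gamma}$. It is attained by a semivalue with positive weights satisfying $w(k)+w(k+1)\propto c_k^{-\gamma}$. The Banzhaf value has ratio $2^{-\gamma(n-2)}$, and for $p=2$ no weighted Banzhaf value does better.*

The optimal semivalue in (b) ranks like the Banzhaf value when $p=1$ and like the Shapley value when $p=\infty$. For $p=2$, its coefficients $\pi_k$ are proportional to the geometric means of theirs.

### 4.3 A Randomized Value Is Nearly Optimal on Every Utility

We now state our main result.

**Theorem 4.5.** *Fix an anonymous norm, a sound semivalue $\psi$, and $\varepsilon\in(0,1)$. There is a sound value $\Phi$, all of whose realizations satisfy the dummy player and symmetry axioms, such that the following hold whenever $U$ distinguishes $(i,j)$.*

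*(a) Every realization $\phi$ satisfies $\mathrm{Safe}_{ij}(U;\phi)\ge(1-\varepsilon)\,\mathrm{Safe}_{ij}(U;\psi)$.*

*(b) For an absolute constant $C$,*
$$\mathrm{Safe}^\delta_{ij}(U;\Phi)\ \ge\ \frac\varepsilon2\left(\frac{\delta}{C\log n\log\log n}\right)^{\gamma}\mathrm{Opt}_{ij}(U).$$

Take the $\ell_2$-norm and let $\psi$ be the Banzhaf value. By (a), every realization has safety margin at least $(1-\varepsilon)\tau2^{(n-3)/2}$ for all $\tau$. By (b), with $\varepsilon$ and $\delta$ fixed, the margin in Section 3 rises from $O(2^{-n/2})$ to $\Omega(1/\sqrt{\log n\log\log n})$. Some loss in (a) is unavoidable: by Theorem 4.3, a lossless version forces the Banzhaf ranking.

**Intuition.** Given a noisy utility, draw an arc from $i$ to $j$ if some nearby utility distinguishes $(i,j)$. A deterministic value must respect every such arc, so a single directed cycle defeats it. However, the profile differences around a cycle sum to zero, and a few nearly positive vectors cannot sum to zero. All cycles are therefore long. A random ranking can break them all while violating each arc only rarely.

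### 4.4 An Explicit Algorithm and Lower Bounds

Theorem 4.5 uses a rounding theorem for feedback arc sets. If only the competitive ratio matters, a direct algorithm avoids that theorem and removes the factor $\log\log n$.

**Proposed algorithm: Median Split.** Let $1<p<\infty$ and start with $V=N$.

1. If all profiles in $V$ are equal, tie these points and stop.
2. For each $k$, let $\mu_k$ be a median of the $k$th coordinates of the profiles in $V$.
3. Draw $(k,t)$ with density proportional to $|t-\mu_k|^{p-1}$, subject to $\min_{i\in V}x_{i,k}<t<\max_{i\in V}x_{i,k}$.
4. Rank $\{i\in V:x_{i,k}>t\}$ above the rest of $V$, and recurse on both parts.

The algorithm makes at most $n-1$ cuts and does not depend on $\delta$.

**Theorem 4.6.** *In the $\ell_p$-norm, $1<p<\infty$, Median Split is the ranking of a sound value $\Phi$ that satisfies the dummy player and symmetry axioms and has, for every $\delta$,*
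$$\rho_\delta(\Phi)\ge\frac{\delta}{2p\,(4\log_2n)^\gamma}.$$

**Lower bounds.** Following Young (1985), call a value *marginalist* if, in each realization, $\phi_i(U)$ depends only on the function $S\mapsto U(S\cup i)-U(S)$. Randomly chosen semivalues are marginalist.

**Theorem 4.7.** *There is an absolute constant $C'$ such that the following hold in every $\ell_p$-norm, for all sufficiently large $n$.*

*(a) If $n^{-1/2}\le\delta\le1/5$, every sound value has*
$$\rho_\delta\le C'\,(\delta/\log n)^\gamma(\log\log n)^{1+\gamma}.$$

*(b) If $\delta\le1/10$, every sound marginalist value has $\rho_\delta\le C'n^{-\gamma}\log n$.*

For fixed $\varepsilon$, part (a) matches Theorem 4.5(b) in both $n$ and $\delta$, up to powers of $\log\log n$. Part (b) shows that, for $p>1$, randomizing over sound semivalues is far from enough.

**Proof overview.** We place the profiles on an $m$-dimensional grid, where soundness forces the ranking to increase in each coordinate. We show that every increasing ranking often prefers a short step along the diagonal to a step of length about $m/\log m$ along one axis. The difference of these two steps is close to a positive vector, so a robust value would have to prefer the axis step.

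Finally, Theorem 4.5 cannot in general be strengthened to include efficiency.

**Proposition 4.8.** *In any anonymous norm, a deterministic value satisfying the dummy player and efficiency axioms has safety margin at most that of the Shapley value. In the $\ell_2$-norm this is at most $\tau(n-1)/2$.*

## 5 Limitation and Future Work

Our bounds for randomized values differ by powers of $\log\log n$, and Theorem 4.7 assumes soundness. The guarantee in Theorem 4.5(b) is per pair and concerns perturbations that do not depend on the value's own random choices, as is the case for training noise. Against perturbations that do depend on them, Theorem 4.5(a) still holds, but the limit in Theorem 4.4 applies. Like Theorem 2.1, our results concern values computed from the whole noisy utility vector. We report no experiments, and a version that works with sampled profiles is a natural next step.

## Appendix A: Extended Related Work

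**Robust data valuation.** Distinguishability, the worst-case safety margin and identity (1) are taken from Wang and Jia (2023). Li and Yu (2023) select a semivalue by minimizing a worst-case entropy under Kronecker noise. Their criterion differs from ours, but their semivalue can serve as $\psi$ in Theorem 4.5, with the corresponding Mahalanobis norm. Tamine et al. (2025) measure how the ranking of a given semivalue on a given dataset responds to the choice of performance metric. Nonlinear values have been proposed for other purposes by Yan and Procaccia (2021) and Li et al. (2026). We know of no earlier bounds on the competitive ratio.

**Sources of techniques.** Coordinatewise comparison of profiles is a version of the weak desirability relation of Carreras and Freixas (2008). Dimension thresholds for preference cycles are classical in social choice (Greenberg, 1979). Lemma B.3 is a standard minimax consequence of the work of Seymour (1995) and Even et al. (1998); Bringmann et al. (2025) use the same passage from costs to probabilities. Random thresholds centered at the coordinatewise median were used by Makarychev and Shan (2022) for explainable clustering, and Median Split adapts that idea to ranking. The geometric decay in Lemma B.4 is modeled on the greedy analysis of Nemhauser et al. (1978).

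## Appendix B: Proofs

Appendix B.1 reduces margins to geometry in $\mathbb R^d$. Appendices B.2–B.5 prove the results of Section 4 in order.

### B.1 The Geometry of Profiles

Any vectors $y_1,\dots,y_n\in\mathbb R^d$ can be *realized*, meaning that some $U$ has $v_{ij}(U)=y_i-y_j$ for all $i,j$. Indeed, take $U(S)=\lambda_{|S|}^{-1}\sum_{l\in S}(y_l)_{|S|}$ for $1\le|S|\le d$, and $U(\emptyset)=U(N)=0$.

In particular, the linear map $v_{ij}$ is onto. Hence
$$|z|=\min\{\|E\|:v_{ij}(E)=z\}$$
is a norm on $\mathbb R^d$, and by anonymity it does not depend on $(i,j)$. A perturbation $E$ changes $v_{ij}$ by at most $\|E\|$ in this norm. Conversely, any change $z$ can be *lifted* to a perturbation of norm $|z|$.

Let $\nu(z)=\min_{y\ge0}|z-y|$. This function is subadditive and $1$-Lipschitz. The *direction* of a semivalue is the vector $u$ obtained by scaling $(\pi_k/\lambda_k)_k$ to have dual norm $1$.

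**Lemma B.1.** *Let $U$ distinguish $(i,j)$, and put $v=v_{ij}(U)$.*

1. *For the $\ell_p$-norm, $|z|=\|z\|_p$ and $\nu(z)=\|z_-\|_p$.*
2. *The directions of sound semivalues are exactly the vectors $u\ge0$ of dual norm $1$. A semivalue $\psi$ with such a direction has $\mathrm{Safe}_{ij}(U;\psi)=\langle u,v\rangle$.*
3. *$\mathrm{Opt}_{ij}(U)=\nu(-v)$, which is $\|v\|_p$ for the $\ell_p$-norm. No sound value has a larger margin.*

*Proof.* (1) The coordinate $v_{ij}(E)_k$ is $(2c_k)^{-\gamma}$ times a signed sum of $2c_k$ entries of $E$. By Hölder's inequality, its absolute value is at most the $\ell_p$-norm of these entries, with equality when the signed entries are all equal. Different $k$ involve disjoint entries, so $|z|=\|z\|_p$. The formula for $\nu$ follows.

(2) By Pascal's rule, the normalization of $w$ is equivalent to $\sum_k\pi_k=1$. Every such $\pi$ occurs, since we can solve for $w$ recursively. By (1), $\psi_i-\psi_j$ is a positive multiple of $\langle u,v_{ij}\rangle$. Thus $\psi$ is sound exactly when $u\ge0$, and every such direction occurs. By lifting, the margin is the distance from $v$ to $\{z:\langle u,z\rangle\le0\}$, which is $\langle u,v\rangle$.

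(3) For $y>0$, lifting gives $\widehat U$ at distance $|v+y|$ from $U$ with $v_{ij}(\widehat U)=-y$. There a sound value always ranks $j$ above $i$. Its margin is therefore at most $\inf_{y>0}|v+y|=\nu(-v)$.

Conversely, the open ball of radius $\nu(-v)$ around $v$ misses the cone $\{z\le0\}$. A separating functional $u$ of dual norm $1$ satisfies $u\ge0$ and $\langle u,v\rangle\ge\nu(-v)$. Now apply part 2. ∎

Call a ranking of $N$ *admissible* for $U$ if it ties exactly the points with equal profiles and puts $i$ above $j$ whenever $v_{ij}(U)>0$.

**Lemma B.2.** *Any choice of an admissible ranking for each $U$ is induced by a sound deterministic value satisfying the dummy player and symmetry axioms.*

*Proof.* Symmetric points have equal profiles, so they are tied. If $i$ and $j$ are dummies with constants $a$ and $b$, then $\Delta^{(k)}_{ij}=a-b$ for all $k$. Dummies are therefore ranked, and tied, according to their constants. Give each tie class containing a dummy that dummy's constant. Give the other classes any numbers that preserve the strict order. ∎

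### B.2 Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** For one of the two orderings $(i,j)$ of a pair, $\Pr[\phi_i(0)\le\phi_j(0)]\ge1/2>\delta$. The utility $U(S)=\frac\tau2(\mathbf 1[i\in S]-\mathbf 1[j\in S])$ $\tau$-distinguishes $(i,j)$ and has norm $\tau2^{(n-1)/p-1}$. Taking $\widehat U=0$ proves the upper bound.

The Banzhaf value has direction $b_k=(c_k/2^{n-2})^\gamma$. By Lemma B.1, its safety margin is $\tau\sum_kb_k\lambda_k=\tau2^{(n-1)/p-1}$. A value that follows all its strict comparisons has at least this margin.

Now let $p=2$, and let a deterministic $\phi$ attain the bound for all $\tau$. Suppose $z=v_{ij}(\widehat U)$ has $\langle b,z\rangle>0$. Then $\|z-sb\|_2<s$ for large $s$. Lifting gives $U$ with $v_{ij}(U)=sb$ and $\|\widehat U-U\|<s$. This $U$ has all $\Delta^{(k)}_{ij}(U)=\tau$, where $s=\tau2^{(n-3)/2}$. Hence $\phi_i(\widehat U)>\phi_j(\widehat U)$. ∎

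**Proof of Theorem 4.4.** (a) The set
$$K=\{v+e:\ v>0,\ |e|<g(v)\}$$
is open and invariant under positive scaling. By lifting, $v_{ij}(\widehat U)\in K$ implies $\phi_i(\widehat U)>\phi_j(\widehat U)$.

Suppose $0\in\operatorname{conv}K$. By Carathéodory's theorem and rescaling, there are $z_1,\dots,z_r\in K$ with sum zero and $r\le d+1=n$. If $r=1$, repeat $z_1=0$, so we may assume $r\ge2$. Choose vectors with $y_l-y_{l+1}=z_l$, with indices taken modulo $r$, and realize them. Then $\phi_1>\dots>\phi_r>\phi_1$, which is impossible.

So $0$ lies outside the open convex set $\operatorname{conv}K$, and some functional $u$ of dual norm $1$ is positive on $K$. This gives $\langle u,v\rangle\ge g(v)$ for all $v>0$, and in particular $u\ge0$. Lemma B.1 supplies the semivalue.

(b) By Lemma B.1, a semivalue with direction $u\ge0$ has ratio
$$\inf_{v>0}\frac{\langle u,v\rangle}{\|v\|_p}=\min_ku_k.$$
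Here "$\ge$" follows from $\|v\|_1\ge\|v\|_p$, and "$\le$" by letting $v$ approach a coordinate vector. Since $\|u\|_{1/\gamma}=1$, this minimum is at most $d^{-\gamma}$, with equality for constant $u$. Part (a) with $g(v)=\rho\|v\|_p$ extends the bound to every deterministic value of ratio $\rho>0$.

A constant direction means $w(k)+w(k+1)=f_k$, where $f_k\propto c_k^{-\gamma}$. To obtain positive weights, take $k_0$ maximizing $c_k$, set $w(k_0)=w(k_0+1)=f_{k_0}/2$, and solve outward. For $k>k_0$, the inequalities $0<w(k)<f_{k-1}\le f_k$ give $0<w(k+1)<f_k$. The other side is symmetric.

Finally, $\min_kb_k=2^{-\gamma(n-2)}$. For a weighted Banzhaf value and $p=2$, the numbers $u_k^2\propto c_k\,t^{2(k-1)}(1-t)^{2(d-k)}$ form a binomial distribution with $n-2$ trials. One of its two extreme probabilities is at most $2^{-(n-2)}$. ∎

### B.3 Proof of Theorem 4.5

We use the following published result.

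**Feedback arc set theorem** (Seymour, 1995; Even et al., 1998). *There is an absolute constant $C$ with the following property, where $\Gamma=C\log n\log\log n\ge1$. Let a digraph on at most $n$ vertices have positive arc costs $\kappa_e$ and nonnegative arc lengths $\ell_e$. If every directed cycle has length at least $1$, then some set of arcs of cost at most $\Gamma\sum_e\kappa_e\ell_e$ meets every directed cycle.*

**Lemma B.3.** *Let each arc of a digraph on at most $n$ vertices be labeled hard or soft. Suppose every directed cycle has at least $L>0$ soft arcs. Then there is a random linear order that always respects the hard arcs and violates each soft arc with probability at most $\Gamma/L$.*

*Proof.* If there are no soft arcs, the digraph is acyclic and we are done. Otherwise, give the soft arcs length $1/L$ and any positive costs summing to $1$. Give the hard arcs length $0$ and cost greater than $\Gamma/L$.

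The theorem gives a feedback set of cost at most $\Gamma/L$, which therefore contains no hard arc. A topological order of the remaining digraph respects the hard arcs and violates soft arcs of total cost at most $\Gamma/L$. Since there are finitely many orders, the same holds for nonnegative costs summing to $1$. The minimax theorem gives the required distribution. ∎

**Proof of Theorem 4.5.** Let $u\ge0$ be the direction of $\psi$, and put $\theta=\varepsilon(\delta/\Gamma)^\gamma<1$. For every $y\ge0$ we have $-\langle u,z\rangle\le\langle u,y-z\rangle\le|y-z|$. Thus
$$-\langle u,z\rangle\le\nu(z).\tag{2}$$

*The digraph.* Given $\widehat U$, take its distinct profiles as vertices. For an ordered pair $(x,x')$ with difference $z=x-x'$, add an arc requiring $x$ to be ranked above $x'$ in two cases:

- a *hard* arc if $\varepsilon\,\nu(z)<(1-\varepsilon)\langle u,z\rangle$;
- otherwise, a *soft* arc if $\nu(z)<\theta\,\nu(-z)$.

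*Every cycle has many soft arcs.* Consider a directed cycle with $r$ soft arcs. Its differences sum to zero. Hard arcs have $\langle u,z\rangle>0$, so $r\ge1$. By (2),
$$\sum_{\rm hard}\nu(z)\le\frac{1-\varepsilon}\varepsilon\sum_{\rm hard}\langle u,z\rangle=-\frac{1-\varepsilon}\varepsilon\sum_{\rm soft}\langle u,z\rangle\le\frac{1-\varepsilon}\varepsilon\sum_{\rm soft}\nu(z).$$
Writing $A=\sum_{\rm all}\nu(z)$, we obtain
$$A\le\frac1\varepsilon\sum_{\rm soft}\nu(z)<\frac\theta\varepsilon\sum_{\rm soft}\nu(-z).\tag{3}$$

We claim that
$$\sum_{\rm soft}\nu(-z)\le r^\gamma A.\tag{4}$$
Each $-z$ is the sum of the other differences on the cycle, so subadditivity gives $\nu(-z)\le A$. This proves (4) when $\gamma=1$. For the $\ell_p$-norm with $p<\infty$, use Hölder's inequality, the nonnegativity of the vectors $z_+$, and the identity $\sum z_+=\sum z_-$:
$$\sum_{\rm soft}\|z_+\|_p\le r^\gamma\Big(\sum_{\rm soft}\|z_+\|_p^p\Big)^{1/p}\le r^\gamma\Big\|\sum_{\rm all}z_+\Big\|_p=r^\gamma\Big\|\sum_{\rm all}z_-\Big\|_p\le r^\gamma A.$$

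Together, (3) and (4) give $A<(r\delta/\Gamma)^\gamma A$. If $\gamma=0$, no cycle exists. Otherwise $r>\Gamma/\delta$.

*The value.* Rank the profiles using Lemma B.3 with $L=\Gamma/\delta$. Every difference $z>0$ gives a hard arc, so the ranking is always admissible. Lemma B.2 turns it into a sound value $\Phi$ satisfying the two axioms.

*The margins.* Let $v=v_{ij}(U)>0$, $z=v_{ij}(\widehat U)$ and $\eta=\|\widehat U-U\|$. Then $\nu(z)\le|z-v|\le\eta$.

Suppose $\eta<(1-\varepsilon)\langle u,v\rangle$. Then $\langle u,z\rangle>\varepsilon\langle u,v\rangle$, and so
$$\varepsilon\,\nu(z)<\varepsilon(1-\varepsilon)\langle u,v\rangle<(1-\varepsilon)\langle u,z\rangle.$$
The pair gives a hard arc, which is always respected. By Lemma B.1, this proves (a).

Suppose instead that $\eta<\frac\theta2\nu(-v)$. Then $\nu(-z)\ge\nu(-v)-\eta\ge\frac12\nu(-v)$, so $\nu(z)<\theta\,\nu(-z)$. The pair gives a hard or soft arc, which is violated with probability at most $\delta$. Since $\nu(-v)=\mathrm{Opt}_{ij}(U)$, this proves (b). ∎

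### B.4 Proof of Theorem 4.6

Median Split always produces an admissible ranking, so Lemma B.2 applies. Fix an input and a pair whose profile difference $z=x_i-x_j$ has $z_+\ne0$. Put $\theta=\|z_-\|_p/\|z_+\|_p$. We show that
$$\Pr[i\text{ is not ranked above }j]\le p\,(4\log_2n)^\gamma\,\theta.\tag{5}$$

*One cut.* Condition on a current set $V$ containing $i$ and $j$. Translate the profiles so that $\mu=0$, and let $Z$ be the normalizing constant of the density. Let $\alpha$ be the probability that the next cut puts $i$ above $j$, and $\beta$ the probability that it puts $j$ above $i$.

Say that a cut $(k,t)$ *hits* $i$ if $t$ lies strictly between $\mu_k$ and $x_{i,k}$. In that case the part containing $i$ has at most $|V|/2$ points. Let $\sigma$ be the sum of the probabilities of hitting $i$ and of hitting $j$.

The integral of $|t|^{p-1}$ over an interval of length $a$ is at least $2^{1-p}a^p/p$. Hence
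$$pZ\alpha\ge2^{1-p}\|z_+\|_p^p,\qquad pZ\sigma=\|x_i\|_p^p+\|x_j\|_p^p.$$
By Hölder's inequality,
$$Z\beta\le\sum_k(z_-)_k\max(|x_{i,k}|,|x_{j,k}|)^{p-1}\le\|z_-\|_p\,(pZ\sigma)^\gamma.$$
Substituting $\|z_-\|_p=\theta\|z_+\|_p\le\theta\,(p2^{p-1}Z\alpha)^{1/p}$ gives
$$\beta\le p2^\gamma\theta\,\alpha^{1/p}\sigma^\gamma.$$

*All cuts.* Let $\alpha_r,\beta_r,\sigma_r$ be these conditional quantities for the $r$th cut of the set containing both points, and set them to zero once the points are separated. Separation happens exactly once, so $\mathbb E\sum_r\alpha_r\le1$. Each point is hit at most $\log_2n$ times, so $\mathbb E\sum_r\sigma_r\le2\log_2n$. A second application of Hölder's inequality gives
$$\mathbb E\sum_r\beta_r\le p2^\gamma\theta\,(2\log_2n)^\gamma,$$
which is (5).

Finally, let $\rho=\delta/(2p(4\log_2n)^\gamma)\le1/2$. If $v>0$ and $\|z-v\|_p<\rho\|v\|_p$, then $\|z_-\|_p<\rho\|v\|_p$ and $\|z_+\|_p\ge\|v\|_p/2$. Thus $\theta\le2\rho$, and the right side of (5) is at most $\delta$. ∎

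### B.5 Proofs of Theorem 4.7 and Proposition 4.8

Write $e_l$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 2=2\cdot\mathbf 1$.

**Lemma B.4.** *Let $m$ be a sufficiently large multiple of $4$. Put $h=\lfloor m/(32\ln m)\rfloor$, $Q=\{1,\dots,100m\}^m$ and $M=|Q|$. Let $\mathcal E$ be the set of pairs $(y,y')\in Q^2$ with $y-y'=he_l-\mathbf 2$ for some $l$, so that $|\mathcal E|\le mM$. If $F:Q\to\mathbb R$ is strictly increasing in each coordinate, then at least $0.24\,mM$ pairs in $\mathcal E$ satisfy $F(y)\le F(y')$.*

*Proof.* Call such pairs *reversed*. After composing $F$ with a strictly increasing map, we may assume that its values lie in $\{1,\dots,M\}$.

*Step 1: reflection.* At least $(1-\frac1{50m})^mM\ge0.98M$ points $x\in Q$ have $x+\mathbf 2\in Q$. Call such a point *convex* if
$$F(x+\mathbf 2)-F(x+\mathbf 1)\ge F(x+\mathbf 1)-F(x).$$
Let $\bar y=(100m+1)\mathbf 1-y$. Replacing $F(y)$ by $M+1-F(\bar y)$ preserves monotonicity. It also preserves the number of reversed pairs, through the bijection $(y,y')\mapsto(\overline{y'},\bar y)$ of $\mathcal E$. It changes the sign of the second differences along the diagonal. We may therefore assume that at least $0.49M$ points are convex.

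*Step 2: a potential.* Set $F=+\infty$ on $\mathbb Z_{\ge1}^m\setminus Q$, which keeps $F$ nondecreasing. Let $q(x)$ be the $(m/2)$th largest of the $m$ numbers $F(x+he_l)$. Then $q$ is nondecreasing as well.

For $a\in\{0,1\}^m$, let $D(a)$ be the set of pairs $(x,I)$, where $x\in Q$ and $I$ is an interval of at most $3M$ integers, such that
$$F(x)\in I,\qquad F(x+a)\in I,\qquad q(x)>\max I.$$
Give $(x,I)$ weight $|I|^{-2}$, and let $W(a)$ be the total weight of $D(a)$. If $a\le a'$, then $D(a')\subseteq D(a)$. Each integer lies in $L$ intervals of size $L$, so
$$W(0)\le M(1+\ln 3M).$$

*Step 3: the potential decays.* Suppose $a$ has fewer than $m/4$ ones. Each $(x,I)\in D(a)$ has at least $m/4$ indices $l$ with $a_l=0$ and $F(x+he_l)>\max I$. By averaging, a single index $l$ has this property on a subset $D'\subseteq D(a)$ of weight at least $W(a)/4$.

For $(x,I)\in D'$, let $r\ge0$ be the largest integer with $F(x+re_l+a)\le\max I$. Then $r<h$. The point $y=x+re_l$ satisfies
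$$F(x)\le F(y)\le F(y+a)\le\max I<F(y+a+e_l),\qquad q(y)\ge q(x).$$
Hence $(y,I)\in D(a)\setminus D(a+e_l)$. The map $(x,I)\mapsto(y,I)$ preserves weight and is at most $h$-to-one. It follows that
$$W(a+e_l)\le\Big(1-\frac1{4h}\Big)W(a).$$
Applying this $m/4$ times, starting from $a=0$, gives
$$W(\mathbf 1)\le e^{-m/(16h)}\,W(0)\le m^{-2}M(1+\ln3M).$$
Since $\ln M=m\ln(100m)$, we have $W(\mathbf 1)\le M/900$ for large $m$.

*Step 4: counting.* Let $x$ be convex with $q(x)\ge F(x+\mathbf 2)$, and put $t=F(x+\mathbf 1)-F(x)\ge1$. Consider the $t^2$ integer intervals with left end in $(F(x)-t,\,F(x)]$ and right end in $[F(x+\mathbf 1),\,F(x+\mathbf 1)+t)$. Each has size less than $3t$. By convexity, each ends below $F(x+\mathbf 2)\le q(x)$. So $x$ contributes at least $1/9$ to $W(\mathbf 1)$, and there are at most $0.01M$ such points.

At least $0.48M$ convex points therefore have $q(x)<F(x+\mathbf 2)$. For each of them, at least $m/2$ indices $l$ satisfy $F(x+he_l)\le q(x)<F(x+\mathbf 2)$. These values are finite, so $(x+he_l,\,x+\mathbf 2)$ is a reversed pair in $\mathcal E$. Distinct $(x,l)$ give distinct pairs, for a total of at least $0.24\,mM$. ∎

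**Proof of Theorem 4.7.** Put $\rho=\rho_\delta(\phi)$. Call $z\in\mathbb R^d$ *protected* if $\|z-v\|_p<\rho\|v\|_p$ for some $v>0$. This property is invariant under positive scaling. By lifting and Lemma B.1,
$$v_{ij}(\widehat U)\text{ is protected}\quad\Longrightarrow\quad\Pr[\phi_i(\widehat U)\le\phi_j(\widehat U)]\le\delta.\tag{6}$$

In each part we choose integers $m$ and $s$ with $ms\le d$, take $h,Q,M,\mathcal E$ from Lemma B.4, and prove
$$\rho\le\frac{2(ms)^{1/p}}{sh}=O\big((ms)^{-\gamma}\ln m\big).\tag{7}$$

Suppose (7) fails. For $\eta>0$, define $T:\mathbb R^{ms}\to\mathbb R^d$ by $Ty=(y,0)+\eta(\sum_ly_l)\mathbf 1$. It maps nonzero nonnegative vectors to positive vectors. For every coordinate vector $e$, the ratio $\|T(\frac2s\mathbf 1)\|_p/\|T(he)\|_p$ tends to $2(ms)^{1/p}/(sh)$ as $\eta\to0$. We can therefore fix $\eta$ so that all the vectors $T(he-\frac2s\mathbf 1)$ are protected.

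(a) Let $s=\lfloor1/(5\delta)\rfloor$, so that $1/(10\delta)\le s\le\sqrt n/5$. Let $m$ be the largest multiple of $4$ with $m(100m)^m\le\sqrt n$. Then $m=\Theta(\log n/\log\log n)$ and $msM\le n/5$. In particular $ms\le d$, and (7) implies the stated bound.

Let $R:\mathbb R^m\to\mathbb R^{ms}$ repeat each coordinate $s$ times. For $(y,y')\in\mathcal E$, the vector $Ry-Ry'$ is a sum of $s$ vectors of the form $he-\frac2s\mathbf 1$. Join $Ry'$ to $Ry$ by a path with these $s$ steps. The grid $RQ$ and these paths contain at most $M+mM(s-1)\le n$ points.

Apply $T$, assign each resulting vector to its own data point, and assign arbitrary vectors to the remaining data points. Realize all these vectors by one utility $\widehat U$. Let $F(y)$ be the value at $\widehat U$ of the data point assigned to $TRy$.

By soundness, $F$ is strictly increasing in every realization. By (6) and a union bound along its path, each pair in $\mathcal E$ is reversed with probability at most $s\delta\le1/5$. The expected number of reversed pairs is then at most $0.2\,mM$, contradicting Lemma B.4.

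(b) Let $s=1$, and let $m$ be the largest multiple of $4$ not exceeding $d$. Again (7) implies the stated bound. For $y,y'\in\mathbb R^d$, define
$$U_{y,y'}(S)=\lambda_k^{-1}\big(y_k\mathbf 1[1\in S]+y'_k\mathbf 1[2\in S]\big),\qquad k=|S\setminus\{1,2\}|+1.$$
Then $v_{12}(U_{y,y'})=y-y'$. The marginal contributions of point $1$ depend only on $y$, and those of point $2$ only on $y'$. In each realization we may therefore write $\phi_1(U_{y,y'})=f(y)$ and $\phi_2(U_{y,y'})=g(y')$.

Let $y''=(y+y')/2$. Both $v_{12}(U_{y,y''})$ and $v_{21}(U_{y',y''})$ equal $(y-y')/2$. Hence the inequalities
$$f(y)>g(y'')>f(y')$$
always hold if $y>y'$, by soundness. By (6), they hold with probability at least $1-2\delta$ if $y-y'$ is protected.

Thus $F=f\circ T$ is always strictly increasing on $Q$, and it reverses each pair in $\mathcal E$ with probability at most $2\delta\le1/5$. This again contradicts Lemma B.4. ∎

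**Proof of Proposition 4.8.** The Shapley value has $\pi_k=1/d$. Let $u$ be its direction, and put $v=(\tau\lambda_k)_k$. By Lemma B.1, its safety margin is $\langle u,v\rangle$. Choose $z$ with $\langle u,z\rangle=0$ and $|z-v|=\langle u,v\rangle$. Then $\sum_kz_k/\lambda_k=0$. Define
$$\widehat U(S)=-\sum_{k\le|S\setminus\{1\}|}z_k/\lambda_k.$$
Point $1$ is a dummy with constant $0$, and $\widehat U(N)=\widehat U(\emptyset)=0$. The two axioms therefore give some $j\ne1$ with $\phi_j(\widehat U)\ge0=\phi_1(\widehat U)$.

We also have $v_{1j}(\widehat U)=z$. Lifting $v-z$ gives a utility at distance $\langle u,v\rangle$ from $\widehat U$ that $\tau$-distinguishes $(1,j)$. This proves the first claim. In the $\ell_2$-norm,
$$\langle u,v\rangle=\frac{\tau d}{\sqrt{2\sum_kc_k^{-1}}}\le\frac{\tau d}2,$$
because $c_1=c_d=1$. ∎
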